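# Minimax testing about the density support beyond boundary fragments

Claude

*Autonomous unpublished manuscript*

A sample of size $n$ is drawn uniformly from an unknown set $G\subset\mathbb R^N$, $N\ge2$. For boundary fragments of smoothness $\gamma\ge1$, Gayraud (2001) showed that a simple hypothesis on $G$ can be tested, in the measure of the symmetric difference, faster than $G$ can be estimated. We show that her rate does not extend to Dudley's classes, whose sets are bounded by $\gamma$-smooth images of the sphere. For any null set of positive volume and any sufficiently large Hölder constant, the minimax rate of testing over these classes is $n^{-\gamma/(\gamma+N-1)}$ if $\gamma>N-1$, which is the rate of estimation, and $n^{-1/2}$ if $\gamma<N-1$. If $\gamma=N-1$, it is $(n\log n)^{-1/2}$ in the plane and $n^{-1/2}(\log n)^{-1/4}$ in higher dimensions. The same rates are minimax, in probability, for estimating the volume of $G$.

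*Keywords:* density support; Dudley's classes; minimax rate of testing; volume estimation

## 1. Introduction

Let $X_1,\dots,X_n$ be independent and uniform on an unknown compact set $G\subset\mathbb R^N$, $N\ge2$, and let $P_G$ be their joint law. We write leb for the Lebesgue measure, identify sets that differ by a null set, and put $d=N-1$.

Fix $\gamma\ge1$ and let $k$ be the largest integer smaller than $\gamma$. For a function $f$ on a Euclidean space, $\|f\|_\gamma$ is the smallest constant that bounds all partial derivatives of order at most $k$, as well as the $(\gamma-k)$-Hölder constants of those of order $k$. Let $\mathbb S$ be the unit sphere of $\mathbb R^N$. For $b:\mathbb S\to\mathbb R^N$, $\|b\|_\gamma$ is the infimum, over extensions of $b$ to $\mathbb R^N$, of the largest norm of a coordinate. Denote by $w(b,x)$ the winding number of $b$ around $x$, and set
$$G(b)=b(\mathbb S)\cup\{x\notin b(\mathbb S):w(b,x)\ne0\},$$
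$$\mathscr D=\mathscr D(\gamma,L,v)=\{G(b):\|b\|_\gamma\le L,\ \operatorname{leb}G(b)\ge v\},\qquad L,v>0.$$
These are the classes of Dudley (1974), with a lower bound on the volume. Note that $b$ is Lipschitz, $b(\mathbb S)$ is a null set containing $\partial G(b)$, and $G(b)\subset[-L,L]^N$.

Given $G_0\in\mathscr D$, we test
$$H_0:G=G_0\qquad\text{against}\qquad G\in\Lambda(\psi)=\{G\in\mathscr D:\mathbf d(G,G_0)\ge\psi\}.$$
Here $\mathbf d(G,G_0)$ is either $d_1(G,G_0)=\operatorname{leb}(G\triangle G_0)$ or $|S(G)-S(G_0)|$, where $S(G)=\int_G\varphi$ for a known positive continuous function $\varphi$ on $\mathbb R^N$. A test $\Delta_n\in\{0,1\}$ has errors
$$R_0(\Delta_n)=P_{G_0}[\Delta_n=1],\qquad R_1(\Delta_n,\psi)=\sup_{G\in\Lambda(\psi)}P_G[\Delta_n=0].$$
We call $\psi_n$ the minimax rate of testing (MRT) if, for every $\beta\in(0,1)$, there are constants $a,a'>0$ and tests $\overline\Delta_n$ such that
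$$\liminf_{n\to\infty}\inf_{\Delta_n}[R_0(\Delta_n)+R_1(\Delta_n,a\psi_n)]\ge\beta,\tag{1.1}$$
$$\limsup_{n\to\infty}[R_0(\overline\Delta_n)+R_1(\overline\Delta_n,a'\psi_n)]\le\beta.\tag{1.2}$$

A boundary fragment is the region under the graph of one $\gamma$-smooth function. Its minimax rate of estimation (MRE) in $d_1$ is $n^{-\gamma/(\gamma+d)}$ (Korostelev and Tsybakov 1993). Mammen and Tsybakov (1995) obtained the same rate for Dudley's classes, so for estimation a fragment is a faithful model of a set with smooth boundary.

Gayraud (2001) found that the MRT for fragments is the smaller quantity
$$n^{-(\gamma+d/2)/(\gamma+d)},\tag{1.3}$$
which is also the MRE of the volume (Gayraud 1997). Reiß and Selk (2017) and Reiß and Wahl (2019) refined these results in a Poisson model. With $\gamma=2$, the rate (1.3) also holds for the volume of convex sets (Gayraud 1997; Baldin and Reiß 2016) and of sets satisfying a two-sided rolling condition (Arias-Castro *et al.* 2019).

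One might therefore expect (1.3) to follow from smoothness of the boundary alone. We prove that it does not. Over Dudley's classes the rate is
$$\psi_n=\begin{cases}n^{-\gamma/(\gamma+d)}&\text{if }\gamma>d,\\ (n\log n)^{-1/2}&\text{if }\gamma=d=1,\\ n^{-1/2}(\log n)^{-1/4}&\text{if }\gamma=d\ge2,\\ n^{-1/2}&\text{if }\gamma<d.\end{cases}\tag{1.4}$$
In every case this exceeds (1.3) by a power of $n$. To our knowledge, no lower bound larger than (1.3) was known for testing or for volume estimation in these classes. Earlier lower bounds place small dents along $\partial G_0$. Ours removes a thin crack from the interior of $G_0$, along a smooth surface that the data cannot locate.

The problem is thus related to the detection of hidden curves. Arias-Castro *et al.* (2006) detect an excess of about $n^{1/(1+\gamma)}$ points on a planar Hölder curve, $1<\gamma\le2$. For lattice paths in Gaussian noise, Arias-Castro *et al.* (2008) obtain lower bounds from the overlap of two independent paths, using the unpredictable paths of Benjamini *et al.* (1998). We follow this strategy for hypersurfaces, and control the overlap by the local nondeterminism method of Berman (1973) and Pitt (1978). Two refinements of that method give the exact logarithms in (1.4). Our upper bound for $\gamma=d=1$ borrows the idea of iterating quadratic forms across scales from the lattice test of Chatterjee and Zeitouni (2018). In our setting the signal may be spread unevenly along the curve, and its total mass has to be estimated.

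Section 2 constructs the estimators and the test. The results are stated in Section 3, discussed in Section 4 and proved in Section 5. From now on $\psi_n$ is given by (1.4). The letters $c,C$ denote positive constants that may depend on the fixed parameters, but not on $n$ or on the unknown set.

## 2. Definition of the test statistics

Fix $\beta\in(0,1)$. Let $\mu_G$ be the uniform distribution on $G$ and $\mu_n$ the empirical measure. For every set $A$ we have $\operatorname{leb}A/\mu_G(A)\ge\operatorname{leb}G$, with equality if $A\subset G$. We therefore look for a large subset of $G$.

### 2.1. Inner approximations

**Lemma 2.1.** *There is a constant $C_1\ge1$ with the following properties.*

*(i) For each $j\ge1$ there is a family $\mathscr A_j$ of Borel sets, with $\log\operatorname{card}\mathscr A_j\le C_12^{jd}$, such that every $G\in\mathscr D$ contains some $A\in\mathscr A_j$ with $\operatorname{leb}(G\setminus A)\le C_12^{-j\gamma}$.*

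*(ii) Let $\gamma=d$ and $J\ge1$. There are families $\mathscr A_j$, $J<j\le2J$, with the same bound on their cardinalities, such that every $G\in\mathscr D$ contains, for at least one of these $j$, some $A\in\mathscr A_j$ with $\operatorname{leb}(G\setminus A)\le C_1J^{-1/2}2^{-j\gamma}$.*

The proof is in Section 5.2.1.

### 2.2. Estimation of the volume

Choose $x\ge1$ with $2\sum_{j\ge1}e^{-xj}\le\beta/8$, and put $J=\lfloor(\log_2n)/(8d)\rfloor$. Set $\tau=J^{-1/2}$ if $\gamma=d$ and $\tau=1$ otherwise, and let
$$H_j=C_12^{jd},\qquad\eta_j=C_1\tau2^{-j\gamma}/v.$$
We use a set $\mathscr J$ of levels, chosen as follows.

- If $\gamma>d$, it consists of the largest $j$ with $n\eta_j\ge9(1+x)H_j$.
- If $\gamma<d$, it consists of the smallest $j\ge1$ with $\eta_j\le1/4$.
- If $\gamma=d$, it is $\{J+1,\dots,2J\}$.

Take the families of Lemma 2.1(i) in the first two cases and those of Lemma 2.1(ii) in the third. Define
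$$\widetilde V_n=\min\Big\{\frac{\operatorname{leb}A}{\mu_n(A)}:\ j\in\mathscr J,\ A\in\mathscr A_j,\ \mu_n(A)\ge1-2\eta_j\Big\},\tag{2.1}$$
with $\widetilde V_n=v$ if no set qualifies. Unless $\gamma=d=1$, our estimator is $V_n=\widetilde V_n$.

### 2.3. The case of Lipschitz curves in the plane

Let $\gamma=d=1$. Take three disjoint subsamples of size $n'=\lfloor n/3\rfloor$. Compute (2.1) from the first, truncate it to $[v,4L^2]$, call the result $\widetilde V$, and put $\lambda=n'/(2\widetilde V)$. From the second subsample, retain a number of points given by an independent Poisson variable of mean $n'/2$, truncated at $n'$.

Cover $[-L,L]^2$ by a grid of half-open squares of side $h=n^{-1/3}$, called cells. Fix a cell $D$, and let $\mathscr Q_i$ be its partition into $4^i$ dyadic squares. For an array $(y_Q)_{Q\in\mathscr Q_j}$ and a square $R\in\mathscr Q_i$, $i\le j$, write
$$y(R)=2^{i-j}\sum_{Q\subset R}y_Q,\qquad y[R]=4^{i-j}\sum_{Q,Q'\subset R,\ Q\ne Q'}y_Qy_{Q'}.$$
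Let $t^*$ be the least integer with $2^{2^{t^*}}\ge J^2$. Put $j_0=J$ and, for $1\le t\le t^*$,
$$l_t=\lfloor2^{-t-2}J\rfloor,\qquad j_t=j_{t-1}-2l_t\ \ge J/2.$$
With $n_Q$ the number of retained points in $Q$, define
$$Y^{(0)}_Q=\frac{\lambda\operatorname{leb}Q-n_Q}{(\lambda\operatorname{leb}Q)^{1/2}},\qquad Q\in\mathscr Q_J,$$
$$Y^{(t)}_{Q^+}=\frac1{4\sqrt{l_t}}\sum_{i=j_t}^{j_t+l_t-1}2^{j_t-i}\sum_{R\in\mathscr Q_i,\ R\subset Q^+}Y^{(t-1)}[R],\qquad Q^+\in\mathscr Q_{j_t}.\tag{2.2}$$
Discard $D$ if $Y^{(t^*)}(D)>J$, or if $Y^{(0)}(R)>J$ for some $R\in\bigcup_{i\le J}\mathscr Q_i$. Let $\widehat A$ be the union of the cells that are kept, and $\mu'$ the empirical measure of the third subsample. Set
$$V_n'=\frac{\operatorname{leb}\widehat A}{\max\{\mu'(\widehat A),1/2\}}.\tag{2.3}$$
To remove the randomization, let $V_n$ be the conditional median of $V'_n$ given $X_1,\dots,X_n$.

### 2.4. The test

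With $C_2$ the constant of Theorem 3.2, put
$$\overline\Delta_n=\begin{cases}0&\text{if all }X_i\in G_0\text{ and }|V_n-\operatorname{leb}G_0|\le C_2\psi_n,\\1&\text{otherwise.}\end{cases}$$

## 3. Main results

Let $B=K\times[t_0-L_0,t_0+L_0]$, where $K\subset\mathbb R^d$ is a closed cube and $L_0>0$. A *crack* in the box $B$ is a set
$$F=\{(y,t):y\in K,\ t_0+u_-(y)<t<t_0+u_+(y)\},$$
where $u_-\le u_+$ are functions on $\mathbb R^d$ that agree outside $K$ and satisfy $\|u_\pm\|_\gamma\le L_0$.

**Theorem 3.1.** *Let $N\ge2$ and $\gamma\ge1$, and let $G_0$ be any compact set containing such a box $B$. For every $\beta\in(0,1)$ there is $a>0$ such that*
$$\liminf_{n\to\infty}\inf_{\Delta_n}\Big\{P_{G_0}[\Delta_n=1]+\sup_FP_{G_0\setminus F}[\Delta_n=0]\Big\}\ge\beta,\tag{3.1}$$
*where $F$ ranges over the cracks in $B$ with $\operatorname{leb}F\ge a\psi_n$.*

**Remark 3.1.** The set $G_0$ may be any boundary fragment, and $L_0$ may be arbitrarily small. Allowing two more edges, however flat, is enough to lose the rate (1.3).

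**Theorem 3.2.** *Let $N\ge2$, $\gamma\ge1$, $L,v>0$ and $\beta\in(0,1)$. There is a constant $C_2$ such that*
$$\limsup_{n\to\infty}\sup_{G\in\mathscr D}P_G\big[|V_n-\operatorname{leb}G|>C_2\psi_n\big]\le\beta/2.\tag{3.2}$$

**Theorem 3.3.** *Let $N\ge2$ and $\gamma\ge1$, and let $G_0=G(b_0)$ with $\|b_0\|_\gamma<\infty$ and $\operatorname{leb}G_0>v>0$. There is $L^*=L^*(b_0,\gamma,v)$ such that the following hold for every $L\ge L^*$.*

*(i) For both choices of $\mathbf d$, the sequence (1.4) is the MRT over $\mathscr D(\gamma,L,v)$, and $\overline\Delta_n$ attains it.*

*(ii) The rate in (3.2) is optimal: for some $c>0$, with the infimum taken over all estimators,*
$$\liminf_{n\to\infty}\inf_{\widehat V}\sup_{G\in\mathscr D}P_G\big[|\widehat V-\operatorname{leb}G|\ge c\psi_n\big]\ge1/3.$$

**Remark 3.2.** When $\gamma>N-1$, testing one hypothesis, or estimating the single number $\operatorname{leb}G$, is therefore as hard in order as estimating the whole set. In the plane this covers every $\gamma>1$.

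## 4. Additional remarks

### 4.1. Comparison of the rates

| $N$ | $\gamma$ | MRE of $G$ in $d_1$ | MRT, fragments | MRT, Dudley's classes |
|---|---|---|---|---|
| 2 | 1 | $n^{-1/2}$ | $n^{-3/4}$ | $(n\log n)^{-1/2}$ |
| 2 | 2 | $n^{-2/3}$ | $n^{-5/6}$ | $n^{-2/3}$ |
| 3 | 1 | $n^{-1/3}$ | $n^{-2/3}$ | $n^{-1/2}$ |
| 3 | 2 | $n^{-1/2}$ | $n^{-3/4}$ | $n^{-1/2}(\log n)^{-1/4}$ |

### 4.2. The source of the loss

Dudley's classes allow non-injective parametrizations, and Section 5.3 uses them. They are not the cause of the loss. Take $G_0=[0,1]^N$ in Theorem 3.1, with $B$ in its interior. Widen each crack by $n^{-2}$ over all of $[0,1]^d$, and remove a flat slab of width $n^{-2}$ from $G_0$. The laws of the sample change by $O(1/n)$ in total variation, and every support is now a union of two disjoint fragments facing each other. So the lower bound for the volume also holds for such sets.

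What matters is that two sheets of the boundary can come close to each other across the complement of $G$. A single edge, convexity and the rolling condition all exclude this.

### 4.3. Limitations

We do not determine exact constants, nor the MRT when $L<L^*$. The procedures use $\gamma$, $L$ and $v$, and (2.1) is not meant to be computationally efficient.

## 5. Proofs

### 5.1. Proof of Theorem 3.1

A translation and a dilation in $y$ change only constants, so we take $K=[0,1]^d$ and $t_0=0$. In this section $|\cdot|$ is the maximum norm on $\mathbb R^d$. Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals 1 on $[-\frac12,\frac12]^d$ and vanishes outside $(-1,1)^d$.

Let $J\ge1$ be an integer, to be chosen in Section 5.1.3, and let $\varepsilon=2^{-J\gamma}$. No constant below depends on $J$. Define $\sigma_0,\dots,\sigma_J$ and $\Gamma$ by:

| | $\gamma>d$ | $\gamma<d$ | $\gamma=d\ge2$ | $\gamma=d=1$ |
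|---|---|---|---|---|
| $\sigma_j$ | $2^{-(J-j)(\gamma-d)/2}$ | $2^{-j(d-\gamma)/2}$ | $J^{-1/2}$ | $J^{-1/2}$ |
| $\Gamma$ | $2^{J(\gamma-d)}$ | $1$ | $J^{1/2}$ | $J$ |

In all cases $\sum_j\sigma_j^2\le C$. Let $W_0,\dots,W_J$ be independent centred stationary Gaussian fields on $\mathbb R^d$ with spectral density $(1+\|\omega\|_2^2)^{-m}$. The integer $m$ is fixed and large enough for the paths to be $C^{k+2}$. Set
$$U=\sum_{j=0}^JU_j,\qquad U_j(y)=\sigma_j2^{-j\gamma}W_j(2^jy).$$

#### 5.1.1. Construction of the cracks

The norm $\|U\|_\gamma$ is not bounded. We open the crack only where $U$ is regular, using the truncation argument of Calderón and Zygmund (1961).

**Lemma 5.1.** *There is $C_3$ such that, with probability at least $1/2$, some function $u$ with $\|u\|_\gamma\le C_3$ satisfies $\sup_Q|u-U|<C_3\varepsilon$ for at least half of the dyadic cubes $Q\subset K$ of side $2^{-J}$.*

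*Proof.* Let $p_y^f$ be the Taylor polynomial of order $k$ of $f$ at $y$. For $y\in K$ put
$$M(y)=\max_{|\alpha|\le k}\Big\{|\partial^\alpha U(y)|+\sup_{z\in K\setminus\{y\}}\frac{|\partial^\alpha(U-p_y^U)(z)|}{|z-y|^{\gamma-|\alpha|}}\Big\},$$
where $|\alpha|$ is the order of the multi-index $\alpha$. We first show that $EM(y)\le C$. Write $\gamma'=\gamma-k\in(0,1]$ and
$$\xi_j=\sup_{z\in\mathbb R^d}\max_{|\alpha|\le k+2}\frac{|(\partial^\alpha W_j)(2^jy+z)|}{(1+|z|)^{\gamma'/2}},\qquad\xi=\max_j\sigma_j\xi_j.$$
The suprema of the derivatives of $W_j$ over unit cubes are identically distributed and have moments of all orders. Summing a high moment over unit cubes gives $E\xi_j^2\le C$. Hence $E\xi^2\le C\sum_j\sigma_j^2\le C$.

Fix $z\in K$ and $|\alpha|\le k$. Put $r=|z-y|$ and $\rho_j=\partial^\alpha(U_j-p_y^{U_j})(z)$. If $2^jr>1$, bounding the function and the polynomial separately gives
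$$|\rho_j|\le C\xi r^{\gamma-|\alpha|}(2^jr)^{-\gamma'/2}.$$
If $2^jr\le1$, Taylor's formula gives
$$\rho_j=\sum_{|\nu|=k+1-|\alpha|}\partial^{\alpha+\nu}U_j(y)\frac{(z-y)^\nu}{\nu!}+O\big(\xi r^{\gamma-|\alpha|}(2^jr)^{2-\gamma'}\big).$$
The first bound and the $O$-terms sum over $j$ to at most $C\xi r^{\gamma-|\alpha|}$. The main term is $O(\xi r^{\gamma-|\alpha|}(2^jr)^{1-\gamma'})$, and is summable in the same way if $\gamma'<1$. If $\gamma'=1$, the sum of the main terms is bounded by
$$Cr^{\gamma-|\alpha|}\max_{|\nu|=k+1}\max_{i\le J}\Big|\sum_{j\le i}\sigma_j(\partial^\nu W_j)(2^jy)\Big|.$$
By Doob's inequality this maximum has second moment at most $C\sum_j\sigma_j^2$. Thus $EM(y)\le C$.

By Markov's inequality, for a large constant $C'$, the closed set $Z=\{y\in K:M(y)\le C'\}$ has measure at least $1/2$ with probability at least $1/2$. Whitney's extension theorem (Stein 1970, Chapter VI, Theorem 4) states that a jet of order $k$ on a closed set, bounded by $C'$ and with remainders bounded by $C'|z-y|^{\gamma-|\alpha|}$, is the jet of a function $u$ with $\|u\|_\gamma\le CC'$. The constant $C$ does not depend on the set. Apply this to the jet of $U$ on $Z$. At least half of the cubes meet $Z$. In each of them $u$ and $U$ have the same Taylor polynomial at some point, so $|u-U|\le C\varepsilon$ there. ∎

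Let $\Omega$ be the event of Lemma 5.1. On $\Omega$, choose such a function $u$ and a family $\mathscr Q$ of exactly $2^{Jd-1}$ of the corresponding cubes. The choice is measurable if we take the first suitable $u$ in a countable subset of the Hölder ball that is dense for uniform convergence on $K$. With $y_Q$ the centre of $Q$, set
$$u_-=a_0u,\qquad u_+=u_-+a_0\varepsilon\sum_{Q\in\mathscr Q}\chi\big(2^{J+1}(\cdot-y_Q)\big).$$
For a small constant $a_0>0$, these functions define a crack $F$ in $B$. Its volume is the non-random number $\rho=a_02^{-d-1}\varepsilon\int\chi$, and
$$F\subset\{(y,t):y\in K,\ |t-a_0U(y)|\le a_0(C_3+1)\varepsilon\}.\tag{5.1}$$

#### 5.1.2. The overlap of two cracks

**Lemma 5.2.** *Let $\mathscr L=\varepsilon^{-1}\operatorname{leb}\{y\in K:|U(y)|\le2(C_3+1)\varepsilon\}$. Then $E\mathscr L^q\le q!\,(C\Gamma)^q$ for every integer $q\ge1$.*

*Proof.* Given distinct points $y_1,\dots,y_p\in K$, $p\ge0$, let $s_p(y)$ be the conditional standard deviation of $U(y)$ given $U(y_1),\dots,U(y_p)$. Successive conditioning yields
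$$E\mathscr L^q\le C^q\int_{K^q}\prod_{p=0}^{q-1}\frac1{\varepsilon+s_p(y_{p+1})}\,\mathrm dy_1\cdots\mathrm dy_q.\tag{5.2}$$

We bound $s_p$ from below with test functions. Suppose that $\phi=\sum_{j\le J}\phi_j(2^j\cdot)$ vanishes at $y_1,\dots,y_p$, where the $\phi_j$ are smooth and compactly supported. Then
$$s_p(y)^2\ge c\,\phi(y)^2\Big/\sum_j\sigma_j^{-2}4^{j\gamma}\|\phi_j\|_{H^m}^2,\tag{5.3}$$
where $H^m$ is the Sobolev space. Indeed, let $\Psi f=f(y)-\sum_ia_if(y_i)$ with arbitrary real $a_i$. Fourier inversion and the Cauchy–Schwarz inequality give
$$|\Psi\phi_j(2^j\cdot)|^2\le C\|\phi_j\|_{H^m}^2\operatorname{Var}\Psi W_j(2^j\cdot).$$
Since $\Psi\phi=\phi(y)$ and the $W_j$ are independent, the Cauchy–Schwarz inequality in $j$ bounds $\operatorname{Var}\Psi U$ from below by the right-hand side of (5.3). Minimizing over the $a_i$ proves (5.3).

Let $r(y)\le\bar r(y)$ be the distances from $y\in K$ to the nearest and second nearest of $y_1,\dots,y_p$. Each is set equal to 1 if that point does not exist. Both functions are 1-Lipschitz. Taking $\phi=\chi(2^j(\cdot-y))$ in (5.3) gives
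$$s_p(y)\ge c\sigma_j2^{-j\gamma}\qquad\text{if }r(y)\ge2^{-j},\quad0\le j\le J.\tag{5.4}$$

*Case 1: $\gamma\ne d$.* The set $\{r<2^{1-j}\}$ has measure at most $C(p+1)2^{-jd}$. By (5.4),
$$\int_K\frac{\mathrm dy}{\varepsilon+s_p(y)}\le C(p+1)\Big(\sum_{j=0}^J\frac{2^{j(\gamma-d)}}{\sigma_j}+2^{J(\gamma-d)}\Big)\le C(p+1)\Gamma.$$
Integrating (5.2) in $y_q,\dots,y_1$, in this order, proves the lemma.

*Case 2: $\gamma=d\ge2$.* Here (5.4) loses a factor $J$. We improve it using the fact that one nearby value of $U$ does not reveal the gradient:
$$\varepsilon+s_p(y)\ge cJ^{-1/2}\,r(y)\,\bar r(y)^{d-1}.\tag{5.5}$$
For $p=0$ this is (5.4). Otherwise let $y'$ be the point nearest to $y$, and let $2^{-i}\le\bar r(y)<2^{1-i}$. If $i>J$, the term $\varepsilon$ suffices. If $i\le J$, choose a coordinate vector $e$ with $|\langle y-y',e\rangle|=r(y)$. Apply (5.3), at the single level $i$, to
$$\phi(z)=2^i\langle z-y',e\rangle\,\chi(2^i(z-y)).$$
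This function vanishes at all the points, $|\phi(y)|=2^ir(y)$, and $\|\phi_i\|_{H^m}\le C$. This proves (5.5).

Put $l(y)=\lfloor\log_2(\bar r(y)/r(y))\rfloor$ and $T_p=p+\int_K\bar r(z)^{-d}\mathrm dz$, so that $T_0=1$. We claim that
$$\int_{\{l(y)=l\}}\frac{\mathrm dy}{r(y)\bar r(y)^{d-1}}\le C2^{-l(d-1)}T_p,\tag{5.6}$$
$$T_{p+1}\le T_p+C\big(1+l(y_{p+1})\big).\tag{5.7}$$

The integrand in (5.6) is at most $2^{l+1}\bar r(y)^{-d}$, which settles the case $l=0$. If $l\ge1$, then $r(y)\le2^{-l}\bar r(y)$, so $\bar r(y')/\bar r(y)\in[\frac12,\frac32]$. Hence $y$ lies within $2^{1-l}\bar r(y')$ of $y'$, and the integrand is at most $C2^l\bar r(y')^{-d}$. Each of the $p$ points $y'$ therefore contributes at most $C2^{-l(d-1)}$.

To prove (5.7), write $y=y_{p+1}$ and $t=|z-y|$. Adding $y$ replaces $\bar r(z)$ by $\min\{\bar r(z),\max(r(z),t)\}$. Since $\max(r(z),t)\ge r(y)/2$ and $\bar r(z)\le\bar r(y)+t$, the increase of $\bar r(z)^{-d}$ is at most
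$$\max\{t,r(y)/2\}^{-d}-(t+\bar r(y))^{-d}.$$
The integral of this function over $\{t\le\bar r(y)\}$ is at most $C(1+l(y))$. On $\{t>\bar r(y)\}$ the function is at most $C\bar r(y)t^{-d-1}$, whose integral is bounded. This proves (5.7).

Now split $K^q$ according to the values $l_1,\dots,l_q$, where $l_p$ is $l(y_p)$ computed from $y_1,\dots,y_{p-1}$. Write $\Sigma=\sum_p(1+l_p)$. On each piece, (5.7) gives $T_p\le C\Sigma$ for all $p$. Integrating successively with (5.5) and (5.6), and using $d\ge2$, we obtain
$$E\mathscr L^q\le(CJ^{1/2})^q\sum_{l_1,\dots,l_q\ge0}\Sigma^q\,2^{-(l_1+\dots+l_q)}.$$
Since $\Sigma^q\le q!\,2^qe^{\Sigma/2}$ and $e^{1/2}<2$, the sum is at most $q!\,C^q$.

*Case 3: $\gamma=d=1$.* As in Case 1, it is enough to prove that
$$\int_0^1\frac{\mathrm dy}{\varepsilon+s_p(y)}\le C(p+1)J.\tag{5.8}$$
For $p=0$ this follows from (5.4), so let $p\ge1$. Let $y'$ be the point nearest to $y$, and let $2^{-j-1}<r(y)\le2^{-j}$. The $y$ with $j>J$ contribute at most $p$ to the integral. For $j\le J$, let $i$ be an element closest to $j$ of
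$$I(y')=\{0,J\}\cup\{i':2^{-i'-1}<|y_a-y'|\le2^{-i'}\text{ for some }a\le p\}.$$
Then $0\le i\le J$. With $l=|i-j|$, we claim that
$$\varepsilon+s_p(y)\ge cJ^{-1/2}2^{-j}(1+l)^{1/2}.\tag{5.9}$$
For $l\le1$ this follows from (5.4), or from the term $\varepsilon$ if $j=J$. For $l\ge2$, take
$$\phi(z)=(z-y')\sum_{a=1}^{l-1}\big[\chi(2^{j-a}(z-y'))-\chi(2^{j+a}(z-y'))\big].$$
All the levels $j\pm a$ lie in $[0,J]$. The function vanishes unless $2^{-j-l}<|z-y'|\le2^{-j+l-1}$, and by the definition of $l$ this region contains none of the points. Moreover $|\phi(y)|=(l-1)r(y)$, and each of the $2(l-1)$ levels contributes $CJ$ to the denominator of (5.3). This proves (5.9).

Let $n_{ij}$ be the number of points $y'$ that occur with a given pair $(i,j)$. By (5.9), the integral in (5.8) is at most
$$p+CJ^{1/2}\sum_{i,j=0}^J\frac{n_{ij}}{(1+|i-j|)^{1/2}}\le p+CJ\sum_{i=0}^J\max_jn_{ij}.\tag{5.10}$$
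For $i\in\{0,J\}$ we use $n_{ij}\le p$. For the other $i$, let $O_i$ be the union of those intervals between consecutive points whose length is at most $2^{-i}$. Each interval contributes at most 2 to $\sum_i2^i\operatorname{leb}O_i$, so this sum is at most $2p$. It remains to show that $n_{ij}\le C2^i\operatorname{leb}O_i$.

By symmetry, consider only the $y'$ that arise from some $y>y'$. Since $(y',y'+2r(y))$ contains no point, any two of them are more than $2^{-j}$ apart. If $i<j$, their distance cannot lie in $(2^{-j},2^{-i-1}]$, because $I(y')$ would then have an element closer to $j$. In all cases they are more than $2^{-i-1}$ apart. Each of them is an endpoint of an interval that is contained in $O_i$ and has length in $(2^{-i-1},2^{-i}]$. These intervals have bounded overlap, which gives the bound on $n_{ij}$. Now (5.10) implies (5.8). ∎

#### 5.1.3. Proof of (3.1)

Let $\bar P$ be the mixture of the laws $P_{G_0\setminus F}$, conditionally on $\Omega$. Let $(U',\Omega',F')$ be an independent copy of $(U,\Omega,F)$, and put $V_0=\operatorname{leb}G_0$. If $\rho\le V_0/2$, then
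$$\int\frac{\mathrm dP_{G_0\setminus F}}{\mathrm dP_{G_0}}\frac{\mathrm dP_{G_0\setminus F'}}{\mathrm dP_{G_0}}\,\mathrm dP_{G_0}=\Big(\frac{V_0(V_0-2\rho+\operatorname{leb}(F\cap F'))}{(V_0-\rho)^2}\Big)^n\le\exp\Big(\frac{4n}{V_0}\operatorname{leb}(F\cap F')\Big).$$
By (5.1), $\operatorname{leb}(F\cap F')\le C\varepsilon^2\mathscr L$, where $\mathscr L$ is computed from $(U-U')/\sqrt2$. This field has the same law as $U$. Since $\Omega\cap\Omega'$ has probability at least $1/4$, Lemma 5.2 gives
$$\int\Big(\frac{\mathrm d\bar P}{\mathrm dP_{G_0}}-1\Big)^2\mathrm dP_{G_0}\le4E\big[e^{Cn\varepsilon^2\mathscr L}-1\big]\le4\sum_{q\ge1}(Cn\varepsilon^2\Gamma)^q.$$
Let $J$ be the least positive integer with $n\varepsilon^2\Gamma\le\theta$, where $\theta>0$ is so small that the last bound is at most $(1-\beta)^2$. The total variation distance between $\bar P$ and $P_{G_0}$ is then at most $1-\beta$, so the two errors of any test sum to at least $\beta$. By the definition of $\Gamma$, both $\varepsilon$ and $\rho$ are of exact order $\psi_n$ in each of the four cases. ∎

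### 5.2. Proof of Theorem 3.2

#### 5.2.1. Proof of Lemma 2.1

Fix finitely many smooth charts $\Theta:\mathbb R^d\to\mathbb S$ such that the sets $\Theta([0,1]^d)$ cover $\mathbb S$. A *patch* is a set $\Pi=\Theta(Q)$, where $Q\subset[0,1]^d$ is a closed dyadic cube of side $2^{-j}$. There are at most $C2^{jd}$ patches.

Suppose that $b$ and $b'$ have norm at most $L$, and that $\|b-b'\|_2\le\delta_\Pi$ pointwise on each patch, where $0<\delta_\Pi\le C2^{-j}$. Let $\mathscr T$ be the union of the closed $\delta_\Pi$-neighbourhoods of the sets $b'(\Pi)$. The linear homotopy from $b'$ to $b$ stays in $\mathscr T$, so their winding numbers agree outside $\mathscr T$. Since $b'$ is Lipschitz, $b'(\Pi)$ is covered by $C(2^{-j}/\delta_\Pi)^d$ balls of radius $\delta_\Pi$. Hence $A=G(b')\setminus\mathscr T$ satisfies
$$A\subset G(b),\qquad\operatorname{leb}(G(b)\setminus A)\le\operatorname{leb}\mathscr T\le C2^{-jd}\sum_\Pi\delta_\Pi.\tag{5.11}$$

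A $\gamma$-Hölder ball in $d$ variables has a $\delta$-net in the uniform norm with log-cardinality at most $C\delta^{-d/\gamma}$ (Kolmogorov and Tikhomirov 1959). Taking $\delta_\Pi=\delta=2^{-j\gamma}$ in (5.11) proves (i).

For (ii) we use the fact that a function of integer smoothness is unusually well approximated at most scales, an idea found in Dorronsoro (1985) and Jones (1990). Multiply each coordinate of each $b\circ\Theta$ by a fixed smooth cut-off equal to 1 on $[0,1]^d$. Expand the result in a compactly supported orthogonal wavelet basis of class $C^{\gamma+1}$, as
$$\sum_{i\ge0}2^{-i\gamma}\sum_{\nu\in I_i}c_\nu\phi_\nu,\qquad\|\phi_\nu\|_{L_2}=2^{-id/2},$$
with the scaling functions included in level 0. We pool the indices over charts and coordinates, so that $\operatorname{card}I_i\le C2^{id}$.

Since $\gamma$ is an integer, the expanded functions have bounded weak derivatives up to order $\gamma$, and so are bounded in $H^\gamma$. The vanishing moments and the wavelet characterization of $H^\gamma$ (Meyer 1992) give
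$$|c_\nu|\le C,\qquad\sum_ie_i^2\le C,\qquad\text{where }e_i^2=2^{-id}\sum_{\nu\in I_i}c_\nu^2.$$
Thus $\sum_j\sum_i2^{-|i-j|/2}e_i^2\le C$. With $\tau=J^{-1/2}$, there is consequently a level $j\in(J,2J]$ such that
$$e_i\le C\tau2^{|i-j|/4}\qquad\text{for all }i.\tag{5.12}$$

For a patch $\Pi=\Theta(Q)$ of this level, put $t_\Pi=\sum_{i>j}2^{-(i-j)\gamma}\max|c_\nu|$. The maximum is over the $\nu\in I_i$ of that chart whose support meets $Q$. Clearly $t_\Pi\le C$. Each support of level $i>j$ meets a bounded number of cubes. So the Cauchy–Schwarz inequality, (5.12) and $\gamma=d$ give
$$2^{-jd}\sum_\Pi t_\Pi\le C\sum_{i>j}2^{-(i-j)(\gamma-d/2)}e_i\le C\tau.\tag{5.13}$$

Encode $b$ by the integers $\lceil t_\Pi/\tau\rceil$ and $\lfloor2^{(j-i)(\gamma+1)}c_\nu/\tau\rfloor$, for $\nu\in I_i$ and $i\le j$. At most $(C(1+z))^M$ vectors of $\mathbb Z^M$ have $\ell_1$-norm at most $Mz$. By (5.12) and (5.13), the logarithm of the number of codes of level $j$ is therefore at most
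$$C2^{jd}+C\sum_{i\le j}2^{id}(1+j-i)\le C2^{jd}.$$
Two maps with the same level and code differ on $\Pi$ by at most
$$\delta_\Pi=C\tau2^{-j\gamma}(1+\lceil t_\Pi/\tau\rceil)\le C2^{-j}.$$
Choose one map $b'$ for each code, and let $\mathscr A_j$ consist of the resulting sets $A$. Then (ii) follows from (5.11) and (5.13). ∎

#### 5.2.2. The estimator (2.1)

Write $V=\operatorname{leb}G$ and $\zeta_j=3((1+x)\eta_jH_j/n)^{1/2}$. For large $n$ we have $\zeta_j\le\eta_j\le1/4$ for all $j\in\mathscr J$.

Let $A\in\mathscr A_j$. If $\mu_G(A^c)\le4\eta_j$, Bernstein's inequality gives
$$P_G[|\mu_n(A)-\mu_G(A)|>\zeta_j]\le2e^{-n\zeta_j^2/(9\eta_j)}=2e^{-(1+x)H_j}.$$
If $\mu_G(A^c)>4\eta_j$, Chernoff's inequality gives
$$P_G[\mu_n(A^c)\le2\eta_j]\le e^{-n\eta_j/2}\le e^{-(1+x)H_j}.$$
Since $H_j\ge j$, none of these events occurs with probability at least $1-\beta/8$.

In that case every set that qualifies in (2.1) satisfies
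$$\operatorname{leb}A/\mu_n(A)\ge V\mu_G(A)/\mu_n(A)\ge V(1-2\zeta_j).$$
The subset of $G$ given by Lemma 2.1 qualifies, and its ratio is at most $V(1+2\zeta_j)$. Hence
$$P_G\big[|\widetilde V_n-V|>2V\max_{j\in\mathscr J}\zeta_j\big]\le\beta/8.\tag{5.14}$$
The maximum is of order $n^{-\gamma/(\gamma+d)}$, $n^{-1/2}$ or $n^{-1/2}(\log n)^{-1/4}$, according as $\gamma>d$, $\gamma<d$ or $\gamma=d$. This proves (3.2), except when $\gamma=d=1$.

#### 5.2.3. The case $\gamma=d=1$

For a cell $D$, put
$$\ell_D=\max_{0\le i\le J}2^{-i}\operatorname{card}\{R\in\mathscr Q_i:R\cap\partial G\ne\emptyset\},\qquad\kappa_D=\lambda^{1/2}h^{-1}\operatorname{leb}(D\setminus G).$$
Either $\ell_D=0$ or $\ell_D\ge1$. The curve $b(\mathbb S)$ is a union of at most $C/h$ arcs of length at most $h$. Each arc meets at most $C$ cells and at most $C2^i$ squares of generation $i$. Hence
$$\sum_D\ell_D\le C/h.\tag{5.15}$$

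**Lemma 5.3.** *Suppose that the retained points form a Poisson process of intensity $\lambda$ on $G$, where $cn\le\lambda\le Cn$. For large $n$, uniformly in $G$ and $D$:*

*(i) if $D\subset G$, then $D$ is discarded with probability at most $2J^{-2}$;*

*(ii) if $\kappa_D>2J$, then $D$ is kept with probability at most $1/n$;*

*(iii) if $\kappa_D>2^7\ell_DJ^{-1/2}$, then $D$ is kept with probability at most $2J^{-2}$.*

*Proof.* For each $t$, the variables $Y_Q^{(t)}$ are independent, since they depend on disjoint squares. Their means $m^{(t)}_Q$ therefore satisfy the recursion (2.2), and they are non-negative. Moreover
$$m^{(0)}(R)=(\lambda/\operatorname{leb}R)^{1/2}\operatorname{leb}(R\setminus G),\qquad m^{(0)}(D)=\kappa_D.$$
All the squares satisfy $\lambda\operatorname{leb}R\ge cn^{1/12}$, so Bernstein's inequality for Poisson variables gives
$$P[|Y^{(0)}(R)-m^{(0)}(R)|\ge J]\le2e^{-J^2/3}.\tag{5.16}$$
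This proves (ii).

We next bound the variances. Fix $t\ge1$ and $Q^+\in\mathscr Q_{j_t}$, and write $l=l_t$ and $m=m^{(t-1)}$. Formula (2.2) is a quadratic form in $16^l$ variables. Its matrix $\mathbf M$ is symmetric, has zero diagonal, and satisfies
$$0\le\mathbf M_{QQ'}\le16^{-l}2^a/(2\sqrt l),$$
where $a\le l-1$ is the largest integer such that $Q$ and $Q'$ lie in a common square of generation $j_t+a$. For given $Q$ and $a$ there are at most $16^l4^{-a}$ such $Q'$. So each row of $\mathbf M$ has squared norm at most $16^{-l}/4$. It follows that $\sum\mathbf M_{QQ'}^2\le1/4$ and $\|\mathbf Mm\|_2\le m(Q^+)/2$. If the variances of the entries are at most $\bar v$, then
$$\operatorname{Var}Y^{(t)}_{Q^+}\le4\bar v\|\mathbf Mm\|_2^2+2\bar v^2\sum\mathbf M_{QQ'}^2\le\bar v\,m(Q^+)^2+\bar v^2/2.\tag{5.17}$$
By induction, $Y^{(t)}_Q$ has mean 0 and variance at most 1 whenever $Q\subset G$. If $D\subset G$, the same holds for $Y^{(t^*)}(D)$. Chebyshev's inequality and (5.16), summed over at most $2\cdot4^J$ squares, prove (i).

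For (iii), by (5.16) we may assume that $m^{(0)}(R)\le2J$ for all $R$. No square is then disjoint from $G$, so every square that misses $\partial G$ lies in $G$. Also $0<\kappa_D\le2J$, which implies $1\le\ell_D\le J^2$.

Put $\Phi_0=2J$ and $\Phi_t=J\Phi_{t-1}^2$. For $R'\in\mathscr Q_{i'}$ with $i'\le j_t$, (2.2) gives
$$m^{(t)}(R')=\frac1{4\sqrt l}\sum_{i=j_t}^{j_t+l-1}2^{i'-i}\sum_{R\in\mathscr Q_i,\ R\subset R'}m[R].\tag{5.18}$$
We have $m[R]\le m(R)^2$ and $2^{i'-i}\sum_{R\subset R'}m(R)=m(R')$. Induction with (5.17) and (5.18) therefore shows that
$$m^{(t)}(R')\le\Phi_t,\qquad\operatorname{Var}Y^{(t)}_Q\le\Phi_t^2.$$
Since $2^{t^*}\le4\log_2J$, we have $\log\Phi_{t^*}=O(\log^2J)$, whereas $l_t\ge2^{-t-3}J\ge cJ/\log J$.

It remains to show that the signal grows. At most $\ell_D2^i$ squares $R\in\mathscr Q_i$ have $m(R)\ne0$. For each $i$ in (5.18), the Cauchy–Schwarz inequality gives
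$$2^{-i}\sum_{R\in\mathscr Q_i}m[R]=2^{-i}\sum_Rm(R)^2-2^{i-2j_{t-1}}\sum_Qm_Q^2\ \ge\ \frac{m(D)^2}{\ell_D}-2^{-l}\Phi_{t-1}m(D).$$
Put $z_t=J^{1/2}m^{(t)}(D)/\ell_D$. If $z_{t-1}\ge1$ and $n$ is large, the subtracted term is at most half of the first. Then (5.18) gives
$$z_t\ge\tfrac18(l_t/J)^{1/2}z_{t-1}^2\ge2^{-(t+9)/2}z_{t-1}^2.$$
Starting from $z_0>2^7$, induction yields $\log_2z_t\ge2^t+t+6$. Hence $z_{t^*}\ge J^2$ and $m^{(t^*)}(D)\ge2J$. Finally,
$$\operatorname{Var}Y^{(t^*)}(D)\le1+\ell_D2^{-J/2}\Phi_{t^*}^2\le2,$$
and (iii) follows from Chebyshev's inequality. ∎

We return to the sample. Up to an event of probability $e^{-cn}$, the retained points form a Poisson process of intensity $\lambda^*=n'/(2V)$ on $G$. By (5.14), for large $n$, $|\widetilde V-V|\le n^{-1/2}$ with probability at least $1-\beta/8$. Condition on a first subsample with this property.

In one cell, the Poisson processes with intensities $\lambda$ and $\lambda^*$ on $G$ have Hellinger affinity at least $\exp\{-\frac12(\sqrt\lambda-\sqrt{\lambda^*})^2h^2\}$. Their total variation distance is thus at most $h|\sqrt\lambda-\sqrt{\lambda^*}|\le Ch$. So Lemma 5.3 applies, with $Ch$ added to each probability.

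A cell disjoint from $G$ is always discarded, because $Y^{(0)}(D)=h\sqrt\lambda>J$. For the cells that meet $\partial G$, we separate the three ranges of $\kappa_D$ and use (5.15):
$$E\operatorname{leb}(\widehat A\setminus G)\le\sum_{D:\,\ell_D\ge1}\Big[\frac h{\sqrt\lambda}\Big(\frac{2^7\ell_D}{\sqrt J}+\frac4J\Big)+Ch^3\Big]\le C(nJ)^{-1/2}.$$
Similarly, $E\operatorname{leb}(G\setminus\widehat A)\le C(J^{-2}+h)$. Hence $\mu_G(\widehat A)\ge1/2$ with probability tending to one, and
$$E|\mu'(\widehat A)-\mu_G(\widehat A)|\le\big(E\mu_G(\widehat A^c)/n'\big)^{1/2}\le Cn^{-1/2}J^{-1}.$$
When $\mu_G(\widehat A)\ge1/2$, the identity $\operatorname{leb}\widehat A=\operatorname{leb}(\widehat A\setminus G)+V\mu_G(\widehat A)$ gives
$$|V'_n-V|\le2\operatorname{leb}(\widehat A\setminus G)+2V|\mu'(\widehat A)-\mu_G(\widehat A)|.$$
By Markov's inequality, for large $C_2$ the unconditional probability that $|V_n'-V|>C_2\psi_n$ is at most $\beta/4+o(1)$. Passing to the conditional median at most doubles this probability. This proves (3.2). ∎

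### 5.3. Proof of Theorem 3.3

#### 5.3.1. Proof of (1.1) and of part (ii)

The set $\{x\notin b_0(\mathbb S):w(b_0,x)\ne0\}$ is open and non-empty. Choose in it a box $B$ with $\operatorname{leb}B\le\operatorname{leb}G_0-v$. On $B$ the winding number is a constant $w_0\neq0$. We show that, for $L$ large enough, $G_0\setminus F\in\mathscr D$ for every crack $F$ in $B$.

Let $\pi:\mathbb S\to\mathbb S$ be a smooth map of degree one that is constant on an open cap. Then $b_0\circ\pi$ has the same image and the same winding numbers as $b_0$, and it equals some point $z_0$ on the cap. Take a smooth compactly supported function $\zeta$ on $\mathbb R^d$ that equals 1 on $K$, and put
$$f_\pm(y)=z_0+\zeta(y)\big((y,t_0+u_\pm(y))-z_0\big).$$
In the cap, fix $|w_0|$ pairs of coordinate domains, all disjoint, each identified with a ball containing the support of $\zeta$. The two domains of a pair are given opposite orientations. Define $b$ to be $f_+$ on the first domain of each pair, $f_-$ on the second, and $b_0\circ\pi$ elsewhere. Since all the charts and cut-offs are fixed, $\|b\|_\gamma\le L^*$ for a constant $L^*\ge\|b_0\|_\gamma$ that does not depend on $F$.

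For $x\notin b(\mathbb S)$, $w(b,x)$ is the integral over $\mathbb S$ of the pull-back by $b$ of the normalized solid angle form at $x$. Within each pair, the contributions from outside $K$ cancel, because $f_+=f_-$ there. The contributions from $K$ add up to the solid angle of the oriented boundary of $F$, which is $\pm\mathbf 1_F(x)$. With the appropriate choice of orientation,
$$w(b,x)=w(b_0,x)-w_0\mathbf 1_F(x).$$
Thus $G(b)=G_0\setminus F$ up to a null set, and this set belongs to $\mathscr D$ for $L\ge L^*$.

We have $d_1(G_0\setminus F,G_0)=\operatorname{leb}F$ and $S(G_0)-S(G_0\setminus F)\ge(\min_B\varphi)\operatorname{leb}F$. So Theorem 3.1 gives (1.1) for both distances.

For (ii), take $\beta=2/3$ in Theorem 3.1 and consider the test that rejects when $|\widehat V-\operatorname{leb}G_0|\ge a\psi_n/2$. Each of its two errors is at most $\sup_{G\in\mathscr D}P_G[|\widehat V-\operatorname{leb}G|\ge a\psi_n/2]$, and (ii) follows.

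#### 5.3.2. Proof of (1.2)

By Theorem 3.2, $\limsup_nR_0(\overline\Delta_n)\le\beta/2$. Suppose that $G\in\mathscr D$ and $d_1(G,G_0)\ge(2C_2+3)\psi_n$.

If $\operatorname{leb}(G\setminus G_0)\ge\psi_n$, all the observations fall in $G_0$ with probability at most $\exp(-n\psi_n/(2L)^N)$, which tends to zero. Otherwise,
$$\operatorname{leb}G_0-\operatorname{leb}G=d_1(G,G_0)-2\operatorname{leb}(G\setminus G_0)>2C_2\psi_n.$$
Acceptance then forces $|V_n-\operatorname{leb}G|>C_2\psi_n$, which has probability at most $\beta/2+o(1)$, uniformly in $G$. This proves (1.2) for $d_1$. For the functional, it follows from $|S(G)-S(G_0)|\le d_1(G,G_0)\max_{[-L,L]^N}\varphi$. ∎
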